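# Moderate Outliers Force a Square-Root Penalty in Biweight Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimising a penalised cost with the biweight, or truncated quadratic, loss protects changepoint estimates from extreme outliers. We show that it gives no comparable protection from moderate ones, even when these are independent, identically distributed and arbitrarily rare. For every small $\varepsilon>0$ we construct an $\varepsilon$-contaminated Gaussian noise distribution under which the method, with its default data-driven tuning, finds of order $n/(\log n)^2$ spurious changepoints in $n$ observations, and we identify the leading constant. For a fixed truncation level, the smallest penalty that controls false positives over all $\varepsilon$-contaminations of Gaussian noise has exact order $\log n+\varepsilon\sqrt n$. Under our examples, no choice of penalty recovers a signal with a fixed number of changes and a segment of length $o(\sqrt n)$. For a general class of losses that are constant outside an interval, we show that the required penalty jumps from order $\log n$ to order $\sqrt n$ at a critical contamination level. For Gaussian noise this level is positive if and only if the loss is semiconvex.

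## 1 Introduction

Many methods for detecting changes in location minimise a measure of fit plus a penalty, $\beta$, for each changepoint. For the square-error loss and light-tailed noise, a penalty proportional to $\log n$ is known to be appropriate (e.g. Wang et al., 2020). Fearnhead and Rigaill (2019) showed that the loss must be bounded if such a method is to withstand an arbitrarily large outlier. They recommended the biweight loss, $\min\{x^2,K^2\}$, and gave an exact algorithm, R-FPOP, for it and for other piecewise quadratic losses. They also proved that a logarithmic penalty gives consistency under two conditions on the noise. Neither condition restricts the tails, which suggests that the guarantee might extend to any small proportion of independent, identically distributed (IID) outliers.

It does not. Take standard Gaussian noise, and replace each value, with probability $\varepsilon$, by $K$ or $-K$ with a random sign. The expected loss then has two minima, one on each side of zero. The difference in fit between them is a random walk without drift, and the estimator adds a changepoint whenever this walk moves far enough to pay for one. For small $\varepsilon$ and $1\ll\beta\ll\sqrt n$, we prove that the number of estimated changepoints is, to leading order,
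$$\frac{\varepsilon^2K^2}{s_K^2}\,\frac{n}{\beta^2},\qquad s_K^2=\mathrm E\big(N^2\,1\{|N|<K\}\big),$$
where $N$ is standard Gaussian. For $\varepsilon=0.05$, $K=3$, $n=10^6$ and $\beta=2\log n$, this expression is about 30. The example violates the first condition of Fearnhead and Rigaill, so it limits their theorem and does not contradict it.

We then determine what the failure costs and which losses avoid it. Over the contamination neighbourhood of a Gaussian (Huber, 1964), a penalty of order $\log n+\varepsilon\sqrt n$ is necessary and sufficient to control false positives with the biweight loss. For the general losses defined in Section 2, and fixed $\varepsilon$, the only orders that occur are $\log n$ and $\sqrt n$, except possibly at one critical value of $\varepsilon$. This value is zero for the biweight loss. It is at least $1/5$ for a simple alternative that R-FPOP can also handle.

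The closest work on changepoints is that of Li and Yu (2021); see also Tang et al. (2026) for the online problem. Li and Yu let the contaminating distribution vary with time, and show numerically that the biweight method then reports spurious changes. In their setting the distribution of the data really does change, whereas in our examples it need not change at all.

Two older ideas underlie our construction. The first comes from location estimation. Freedman and Diaconis (1982) showed that a non-convex loss can have two population minima under symmetric noise, and a steeply descending score is known to make the asymptotic variance sensitive to contamination (Hampel et al., 1986). The second comes from statistical physics. If the fitted levels are restricted to two values, our problem is that of finding the ground state of a random field Ising chain. The length scale $\beta^2$ for that model is the one predicted by the argument of Imry and Ma (1975), and its structure and leading constants are known (see Collin et al., 2026, and references therein). Our contribution is to analyse the unrestricted estimator, and to obtain matching bounds over contamination neighbourhoods.

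All proofs are in the appendices.

## 2 Model Definition

We observe $Y_t=f_t+Z_t$ for $t=1,\ldots,n$, where the $Z_t$ are IID with law $P$. The signal has $k_0\ge0$ changepoints, $0=\tau_0<\tau_1<\cdots<\tau_{k_0+1}=n$, and $f_t=\mu_j$ for $\tau_j<t\le\tau_{j+1}$. Its jumps are $\Delta_j=\mu_j-\mu_{j-1}\neq0$.

We call a loss $\rho$ *capped* if:

- it is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$;
- for some $r>0$, it equals a constant $B>0$ when $|x|\ge r$;
- it is the integral of a function $\psi$ of bounded variation.

Our main example is $\rho(x)=\min\{x^2,K^2\}$, which we call the biweight loss, following Fearnhead and Rigaill (2019). Tukey's smooth loss, often given the same name, is also capped, but it behaves differently (see Section 5).

The estimator minimises
$$\sum_{t=1}^n\rho(Y_t-\theta_t)+\beta\,\#\{t<n:\theta_t\ne\theta_{t+1}\}\tag{1}$$
over paths $\theta_{1:n}$. We write $\hat k=\hat k(\beta)$ for the number of changes in a minimiser, and $\hat\tau_1<\cdots<\hat\tau_{\hat k}$ for their locations. Our results hold whichever minimiser is chosen. Comparing minimisers for two penalties shows that $\hat k(\beta)$ is non-increasing.

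The expected loss is $M(\theta)=\mathrm E\rho(Z_1-\theta)$. It is continuous, is below $B$ somewhere, and tends to $B$ as $|\theta|\to\infty$. So it attains its minimum, $M^*$. Throughout, "minimiser" means global minimiser. We call $P$ *tied* if $M$ has minimisers $a\neq b$ for which
$$v=\mathrm{Var}\{\rho(Z_1-a)-\rho(Z_1-b)\}>0.$$
Finally, we write $d(x)=\min\{|x|,1\}$, and $\Phi$ for the standard Gaussian law or its distribution function.

## 3 Inconsistency under Tied Noise

### 3.1 The Number of Spurious Changepoints

Our first result covers every capped loss. It allows the loss and the penalty to be estimated from the data.

**Theorem 3.1.** *Let $\rho$ be capped, $P$ tied and $k_0$ fixed. The locations and sizes of the changes may depend on $n$. Suppose that $\beta_n\to\infty$ and $\beta_n=o(\sqrt n)$. Then there are constants $0<c<C$, depending only on $\rho$ and $P$, such that*
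$$\Pr\big(c\,n/\beta_n^2\le\hat k\le C\,n/\beta_n^2\big)\to1.$$
*If $M$ has exactly two minimisers, then $\hat k\beta_n^2/n\to v/4$ in probability.*

*Both conclusions remain true if (1) uses a data-dependent capped loss $\hat\rho$ and penalty $\hat\beta$, provided that $\beta_n\sup_x|\hat\rho(x)-\rho(x)|\to0$ and $\hat\beta/\beta_n\to1$ in probability.*

A common response to too many changepoints is to search over a range of penalties (Haynes et al., 2017). However, with a bounded loss a large penalty forbids short segments, as Fearnhead and Rigaill (2019) observed. Together the two effects rule out every penalty.

**Corollary 3.2.** *Let $\rho$ be capped, $P$ tied and $k_0\geq1$ fixed, and let the shortest true segment have length $\ell_n=o(\sqrt n)$. Fix any $C>0$. With probability tending to one, every $\beta>0$ gives either more than $C$ changepoints, or only segments longer than $C\ell_n$.*

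This holds however large the jumps are, and knowing $k_0$ does not help.

### 3.2 Ties under Biweight Loss

For the biweight loss, tied distributions can be found arbitrarily close to any distribution. Let $\delta_z$ be a point mass at $z$, and let
$$P_{\varepsilon,x}=(1-\varepsilon)\Phi+\tfrac{\varepsilon}{2}(\delta_x+\delta_{-x}).$$

**Theorem 3.3.** *Consider the biweight loss with threshold $K$.*

*(a) Every symmetric law with an atom at $K$ is tied. So is every symmetric law in some weak neighbourhood of it.*

*(b) For small enough $\varepsilon>0$, the expected loss under $P_{\varepsilon,K}$ has exactly two minimisers, $\pm a$. As $\varepsilon\to0$,*
$$a\sim\frac{\varepsilon K}{2s_K^2},\qquad v\sim\frac{4\varepsilon^2K^2}{s_K^2}.$$
*These statements are uniform for $K$ in compact subsets of $(0,\infty)$.*

*(c) For every law $F$ and every small enough $\varepsilon>0$, there is a $z$ such that $(1-\varepsilon)F+\varepsilon\delta_z$ is tied.*

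Part (b) and Theorem 3.1 give the formula in the introduction. Part (a) shows that atoms are not essential, as they can be replaced by narrow Gaussian components. It also shows that Gaussian noise rounded to the nearest integer is tied whenever $K$ is an integer.

In their simulations, Fearnhead and Rigaill (2019) estimate the noise scale by $\hat\sigma$, the median absolute deviation of the differences $Y_{t+1}-Y_t$, which we normalise by $\sqrt2\,\Phi^{-1}(3/4)$. They set $K=3\hat\sigma$ and take $\beta$ proportional to $\hat\sigma^2\log n$. Estimating $K$ in this way does not remove the problem.

**Corollary 3.4.** *Use the biweight loss with $K=3\hat\sigma$ and $\beta=C\hat\sigma^2\log n$, for any $C>0$, and let $k_0$ be fixed. For every small enough $\varepsilon>0$ there is an $x_\varepsilon$ such that, under noise $P_{\varepsilon,x_\varepsilon}$,*
$$\hat k\,(\log n)^2/n\to c_\varepsilon>0$$
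*in probability. As $\varepsilon\to0$, we have $x_\varepsilon\to3$ and $c_\varepsilon\sim9\varepsilon^2/(C^2s_3^2)$.*

## 4 The Size of the Penalty

To show that these lower bounds are sharp, we need a guarantee that allows ties. We assume that, for some minimiser $\theta_0$ and some $\kappa>0$ and $w\ge0$,
$$M(\theta)-M^*\ge\kappa\,d(\theta-\theta_0)^2\qquad\text{whenever }|\theta-\theta_0|\ge w.\tag{2}$$
Nothing is assumed about the shape of $M$ within distance $w$ of $\theta_0$.

**Theorem 4.1.** *Let $\rho$ be capped, assume (2), and fix $\alpha\in(0,1)$. There is a constant $C$, depending only on $\rho$, $\kappa$ and $\alpha$, with the following property. Let $n\ge2$ and*
$$\beta\ge C(\log n+w\sqrt n).$$
*Suppose that, for $j=1,\ldots,k_0$, we have $d_j=d(\Delta_j)\ge4w$, and both segments adjacent to $\tau_j$ have length at least $C\beta/d_j^2$. Then, with probability at least $1-2n^{-2}-\alpha1\{w>0\}$,*
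$$\hat k=k_0\qquad\text{and}\qquad|\hat\tau_j-\tau_j|\le C\log(n)/d_j^2\quad\text{for all }j.$$

When $w=0$, condition (2) is equivalent to the first condition of Fearnhead and Rigaill (2019). So their second condition can be dropped, as can their restriction to a fixed number of changes. By Section 3, their first condition cannot.

Now define the contamination neighbourhood of a law $F$,
$$\mathcal P_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ a probability law}\}.$$
These sets increase with $\varepsilon$. Fix $\alpha\in(0,1)$. For data with no change, the smallest penalty that controls false positives over the neighbourhood is
$$b_n(\varepsilon)=\inf\big\{\beta>0:\ \Pr(\hat k>0)\le\alpha\text{ for all }P\in\mathcal P_\varepsilon(F)\big\}.$$

**Theorem 4.2.** *Take the biweight loss and $F=\Phi$. There are positive constants $c$, $C$ and $n_0$, depending only on $K$ and $\alpha$, such that for all $n\ge n_0$ and all $\varepsilon\in[0,1]$,*
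$$c(\log n+\varepsilon\sqrt n)\le b_n(\varepsilon)\le C(\log n+\varepsilon\sqrt n).$$
*Moreover, for small enough $\varepsilon$, every law in $\mathcal P_\varepsilon(\Phi)$ satisfies (2) with $\kappa=c$ and $w=C\varepsilon$.*

Thus a logarithmic penalty tolerates IID outliers of arbitrary distribution only up to a proportion of order $\log(n)/\sqrt n$. For small $\varepsilon$, Theorems 4.1 and 4.2 also show that jumps of size at least one are recovered once the segments have length a large multiple of $\log n+\varepsilon\sqrt n$. So the order $\sqrt n$ in Corollary 3.2 cannot be increased.

## 5 Alternative Loss Functions

For a general capped loss, define the critical contamination level
$$\varepsilon^*=\inf\{\varepsilon\ge0:\ M\text{ has more than one minimiser for some }P\in\mathcal P_\varepsilon(F)\}.$$
Uniqueness of the minimiser is much weaker than the quadratic growth in (2). One might therefore expect a range of $\varepsilon$ over which the minimum is unique but flat, and an intermediate penalty is needed. There is no such range.

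**Theorem 5.1.** *Let $\rho$ be capped, and let $F$ have support $\mathbb R$. Then $\varepsilon^*<1/2$, and the following hold for fixed $\varepsilon$ as $n\to\infty$.*

*(a) If $\varepsilon<\varepsilon^*$, then $b_n(\varepsilon)\asymp\log n$. Every law in $\mathcal P_\varepsilon(F)$ satisfies (2) with $w=0$ and $\kappa=c_\rho(\varepsilon^*-\varepsilon)$, where $c_\rho>0$ depends only on $\rho$.*

*(b) If $\varepsilon>\varepsilon^*$, then $b_n(\varepsilon)\asymp\sqrt n$, and $\mathcal P_\varepsilon(F)$ contains a tied law.*

By Theorem 3.3(c), the biweight loss has $\varepsilon^*=0$ for every $F$. The cause is its corner at $\pm K$. Call $\rho$ *semiconvex* if $\rho(x)+\Lambda x^2$ is convex for some $\Lambda$. For a piecewise quadratic loss, this means that the slope never jumps downwards.

**Theorem 5.2.** *Let $F=\Phi$.*

*(a) A capped loss has $\varepsilon^*>0$ if and only if it is semiconvex.*

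*(b) The following loss has $\varepsilon^*\ge1/5$:*
$$\rho(x)=\begin{cases}x^2&|x|\le3,\\ 18-(6-|x|)^2&3<|x|\le6,\\ 18&|x|>6.\end{cases}\tag{3}$$

*(c) For every $\varepsilon<1/2$ there is a piecewise quadratic capped loss with $\varepsilon^*\ge\varepsilon$.*

The loss (3) belongs to Hampel's classical family (see Hampel et al., 1986). Tukey's smooth loss is also semiconvex, and so has $\varepsilon^*>0$.

## 6 Discussion

Extreme and moderate outliers make separate demands on a loss. Extreme outliers require it to be bounded. Among capped losses, moderate outliers in Gaussian noise require it to be semiconvex, if a logarithmic penalty is to work. The loss (3) meets both demands. It agrees with the default biweight loss on $[-3,3]$ and has five quadratic pieces, so R-FPOP applies to it. By Theorems 4.1 and 5.1, it gives logarithmic guarantees uniformly over IID contamination of standard Gaussian noise at any fixed level below $1/5$.

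Our lower bounds concern the estimator (1), and are not limits on all changepoint methods. The counts of spurious changes are asymptotic, and we have not studied their accuracy at a given $n$. We also leave open the order of $b_n(\varepsilon)$ at $\varepsilon=\varepsilon^*$ when $\varepsilon^*>0$.

## Appendix A: Proof of Theorem 3.1

Constants $c$ and $C$ may change from line to line. Let $L$ be the larger of $4B$ and the total variation of $\psi$. Then $|\rho(x)-\rho(x')|\le L\,d(x-x')$. For an interval $I$ of indices, define
$$G_I(z)=\sum_{t\in I}\big[1\{Z_t\le z\}-\Pr(Z_t\le z)\big],\qquad D(I)=\sup_z|G_I(z)|,$$
$$W_I(\theta)=\sum_{t\in I}\{\rho(Z_t-\theta)-M(\theta)\}.$$
Integration by parts gives $W_I(\theta)=-\int G_I(z)\psi(z-\theta)\,dz$. Now $\int|\psi|=2B$, and shifting $\psi$ by $h$ changes it in $L^1$ by at most $|h|$ times its total variation. Hence
$$|W_I(\theta)|\le L\,D(I),\qquad|W_I(\theta)-W_I(\theta')|\le L\,d(\theta-\theta')D(I).\tag{4}$$

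We use two standard results. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that, for every $P$,
$$\Pr\{D(I)>x\sqrt{|I|}\}\le2e^{-2x^2}.\tag{5}$$
The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) implies that a function of $n$ independent variables has variance at most $nh^2$ if altering one variable changes it by at most $h$.

Let $U(\beta)$ be the minimum of (1) for the data $Z_{1:n}$, minus $nM^*$. Let $U_2(\beta)\ge U(\beta)$ be the same quantity for paths restricted to the tied minimisers $\{a,b\}$. Put $\xi_t=\rho(Z_t-a)-\rho(Z_t-b)$, which has mean zero and variance $v$. Let $\xi_*\le B$ be a bound on $|\xi_t|$. We need two lemmas, which are proved after the theorem.

**Lemma A.1.** *For a block $J$ of at most $m$ consecutive indices, let $R_J\ge1$ be the smallest number such that $D(I)\le R_Jm^{1/6}|I|^{1/3}$ for all intervals $I\subseteq J$. Then $\Pr(R_J>x)\le Ce^{-cx^2}$, where $c$ and $C$ are universal.*

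**Lemma A.2.** *For all $n$ and all $\beta>0$,*
$$-\frac{nv}{4\beta}-\frac\beta2\le\mathrm E\,U_2(\beta)\le-\frac{nv}{4\beta+2\xi_*}.$$

**Proof of Theorem 3.1.** We first bound $\mathrm E\,U$ from below, then compare it with $\mathrm E\,U_2$, and finally recover $\hat k$ as a slope in $\beta$.

**Part 1.** Let $1\le\beta\le\sqrt n$ and $m=\lfloor\beta^2\rfloor$. Split the indices into at most $3n/\beta^2$ blocks of length at most $m$. Take a path attaining $U(\beta)$, and suppose it divides a block $J$ into $p$ constant stretches $I_1,\ldots,I_p$. By concavity,
$$\sum_iD(I_i)\le R_Jm^{1/6}\sum_i|I_i|^{1/3}\le R_J\beta p^{2/3}.$$
Since $M\ge M^*$, it follows from (4) that the loss of the path on $J$, minus $|J|M^*$, is at least $-LR_J\beta p^{2/3}$.

Setting the path to $a$ on $J$ would make this centred loss at most $LR_J\beta$. It would remove $p-1$ changes and add at most two. Optimality therefore gives
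$$p-3\le LR_J(1+p^{2/3}),$$
so that $p\le CR_J^3$. The centred loss on $J$ is thus at least $-C\beta R_J^3$. Summing over the blocks and using Lemma A.1,
$$\mathrm E\,U(\beta)\ge-C_0n/\beta,\tag{6}$$
where we may take $C_0\ge v$.

**Part 2.** Suppose that $a$ and $b$ are the only minimisers. Fix $\eta>0$, and let $g>0$ be the infimum of $M-M^*$ over points at distance at least $\eta$ from both. Replace each level $\theta$ of the optimal path by the nearer of $a$ and $b$, denoted $\pi(\theta)$. This adds no changes. On a constant stretch $I$ within a block $J$, the loss increases by
$$W_I(\pi(\theta))-W_I(\theta)-|I|\{M(\theta)-M^*\}.$$
If $|\theta-\pi(\theta)|<\eta$, this is at most $L\eta R_J\beta$. Otherwise it is at most
$$LR_J\beta^{1/3}|I|^{1/3}-g|I|\le(LR_J)^{3/2}\sqrt{\beta/g}.$$
There are at most $CR_J^3$ stretches in $J$. Hence
$$0\le\mathrm E\{U_2(\beta)-U(\beta)\}\le C\,\frac n\beta\,\big\{\eta+(\beta g)^{-1/2}\big\},$$
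where $C$ does not depend on $\eta$. As $\eta$ is arbitrary, Lemma A.2 gives
$$\mathrm E\,U(\beta)\sim-\frac{nv}{4\beta}\qquad\text{when }\beta\to\infty\text{ and }\beta=o(\sqrt n).\tag{7}$$

**Part 3.** Let $\hat U(\beta)$ be the minimum of (1) for the data $Y_{1:n}$ and the loss $\hat\rho$, minus $nM^*$. Adding the signal to a path, or subtracting it, creates at most $k_0$ changes. So
$$|\hat U(\beta)-U(\beta)|\le k_0\beta+n\sup|\hat\rho-\rho|.$$
Also $\mathrm{Var}\,U(\beta)\le nB^2$. For fixed $\lambda>0$, it follows that
$$u_n(\lambda):=\frac{\beta_n}{n}\hat U(\lambda\beta_n)=\frac{\beta_n}{n}\mathrm E\,U(\lambda\beta_n)+o_P(1).$$
By (6) and Lemma A.2,
$$-C_0/\lambda-o_P(1)\le u_n(\lambda)\le-v/(4\lambda)+o_P(1).$$
With exactly two minimisers, (7) gives $u_n(\lambda)\to-v/(4\lambda)$ in probability. The function $u_n$ is monotone and $\hat\lambda=\hat\beta/\beta_n\to1$, so the statements for $\lambda=1$ also hold for $u_n(\hat\lambda)$.

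Write $x_n=\hat k\beta_n^2/n$. Evaluating the estimated path at the penalty $\lambda\beta_n$ gives
$$u_n(\lambda)\le u_n(\hat\lambda)+x_n(\lambda-\hat\lambda).$$
Taking $\lambda=8C_0/v$ yields $x_n\ge v^2/(64C_0)-o_P(1)$. Taking $\lambda=1/2$ yields $x_n\le4C_0+o_P(1)$. This proves the first claim.

With exactly two minimisers, the same inequality gives $x_n\ge v/(4\lambda)-o_P(1)$ for every $\lambda>1$, and $x_n\le v/(4\lambda)+o_P(1)$ for every $\lambda<1$. Hence $x_n\to v/4$. $\square$

**Proof of Lemma A.1.** For each power of two $\ell\le m$, consider the dyadic intervals of length $\ell$ in $J$, aligned with the start of $J$. There are at most $m/\ell$ of them. By (5), for $x\ge1$, the probability that any dyadic interval has $D(I)>xm^{1/6}|I|^{1/3}$ is at most
$$\sum_\ell\frac{2m}{\ell}e^{-2x^2(m/\ell)^{1/3}}\le e^{-x^2}\sum_\ell\frac{2m}{\ell}e^{-(m/\ell)^{1/3}}\le Ce^{-x^2}.$$
Every interval is a disjoint union of dyadic intervals, with at most two of each length, and $D$ is subadditive. So outside this event $R_J\le2x/(1-2^{-1/3})\le10x$. $\square$

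**Proof of Lemma A.2.** We use the standard reflected-walk form of the two-state recursion. For $x\in\{a,b\}$, let $q_t(x)$ be the least cost of the first $t$ observations, minus $tM^*$, over paths $\theta_{1:t+1}$ in $\{a,b\}$ with $\theta_{t+1}=x$. Any change at $t$ is included in this cost. Then $q_0=0$ and $U_2=\min\{q_n(a),q_n(b)\}$.

To update $q$, we add $\rho(Z_t-x)-M^*$ to $q_{t-1}(x)$ for each $x$. We then lower the larger value, if necessary, until it exceeds the smaller by $\beta$. Thus $X_t=q_t(a)-q_t(b)$ equals $X_{t-1}+\xi_t$ truncated to $[-\beta,\beta]$. The amount of lowering is
$$O_t=(|X_{t-1}+\xi_t|-\beta)_+\in[0,\xi_*].$$
The added terms have mean zero, and $2U_2=q_n(a)+q_n(b)-|X_n|$. Therefore
$$-2\,\mathrm E\,U_2=\mathrm E|X_n|+\sum_t\mathrm E\,O_t.$$
Also $(X_{t-1}+\xi_t)^2=X_t^2+O_t(2\beta+O_t)$. Taking expectations and summing over $t$,
$$nv=\mathrm E\,X_n^2+\sum_t\mathrm E\{O_t(2\beta+O_t)\}.$$
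The right-hand side is at most $(2\beta+\xi_*)(-2\,\mathrm E\,U_2)$ and at least $2\beta(-2\,\mathrm E\,U_2-\beta)$. Rearranging gives the two bounds. $\square$

## Appendix B: Remaining Proofs from Section 3

We begin with two facts that are also used later.

*Continuity.* For a finite non-zero measure $\nu$, write $M_\nu(\theta)=\int\rho(z-\theta)\,\nu(dz)$. If $M_\nu$ has a unique minimiser, then it is bounded away from its minimum outside each neighbourhood of that point. So if a family of such functions is continuous in the supremum norm, and each has a unique minimiser, then the minimiser varies continuously.

*Gaussian noise.* Let $\phi$ be the standard Gaussian density. For any capped loss, $M_\Phi$ is smooth and even, with
$$M_\Phi'(\theta)=\int_0^\infty\psi(x)\{\phi(x-\theta)-\phi(x+\theta)\}\,dx,\qquad M_\Phi''(0)=2\int_0^\infty x\psi(x)\phi(x)\,dx.$$
Thus $M_\Phi'(\theta)>0$ for $\theta>0$, and $M_\Phi''(0)>0$. For some $\kappa_0>0$ and $C_1<\infty$ we therefore have
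$$\kappa_0\,d(\theta)^2\le M_\Phi(\theta)-M_\Phi(0)\le C_1\theta^2.\tag{8}$$
For the biweight loss, $M_\Phi''(0)=2s_K^2$.

**Proof of Corollary 3.2.** Put $\beta_n=(\ell_n\sqrt n)^{1/2}$, so that $\beta_n/\ell_n\to\infty$ and $\beta_n=o(\sqrt n)$. For all $\beta<\beta_n$ we have $\hat k(\beta)\ge\hat k(\beta_n)$, which tends to infinity in probability by Theorem 3.1.

Now let $\beta\ge\beta_n$. Giving a segment of length $\ell$ the level of a neighbour saves at least $\beta$ and costs at most $B\ell$. So every estimated segment has length at least $\min\{n,\beta_n/B\}$, which exceeds $C\ell_n$ for large $n$. $\square$

**Proof of Theorem 3.3.** We first show that any two distinct minimisers $a$ and $b$ have $v>0$. Otherwise $\rho(Z_1-a)=\rho(Z_1-b)$ almost surely. Then, almost surely, either $Z_1=(a+b)/2$ or both losses equal $K^2$. As $M^*<K^2$, the midpoint is an atom. This gives $M((a+b)/2)<M(a)$, a contradiction.

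Next, $\theta$ cannot be a minimiser if $P$ has an atom, of mass $p$ say, at $\theta+K$. Indeed, $\rho(x)-x^2$ is concave, so $\rho(x+h)+\rho(x-h)-2\rho(x)\le2h^2$ for every $x$. At $x=K$, and for $0<h<K$, the left-hand side equals $h^2-2Kh$. Thus, for small $h>0$,
$$M(\theta+h)+M(\theta-h)-2M(\theta)\le2h^2-2pKh<0.$$

(a) By the last remark, $M(h)<M(0)$ for some $h$. This inequality persists in a weak neighbourhood, because $\rho$ is bounded and continuous. For a symmetric law $M$ is even, so its minimisers then come in distinct pairs.

(b) Consider any sequence with $\varepsilon\to0$ and $K\to K_0>0$. Then $M$ converges uniformly to the function $M_\Phi$ for threshold $K_0$, so all minimisers tend to zero. By (a), none of them equals zero. For $0\le\theta\le K$,
$$M(\theta)=(1-\varepsilon)M_\Phi(\theta)+\tfrac\varepsilon2\{K^2+(K-\theta)^2\}.$$
Since $M_\Phi''$ is jointly continuous in $(\theta,K)$, this is eventually strictly convex on a fixed interval $[0,\delta]$. So there is exactly one positive minimiser, $a$. It satisfies $(1-\varepsilon)M_\Phi'(a)=\varepsilon(K-a)$, which gives $a\sim\varepsilon K/(2s_K^2)$.

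The ratio $\{\rho(z-a)-\rho(z+a)\}/a$ is bounded in modulus by $4K$. For $|z|\neq K_0$ it tends to $-4z1\{|z|<K_0\}$. By dominated convergence $v\sim16a^2s_K^2$, as claimed.

(c) Take $\varepsilon$ so small that $(1-\varepsilon)(K^2-\min M_F)>\varepsilon K^2$. Any minimiser $\theta$ under $(1-\varepsilon)F+\varepsilon\delta_z$ satisfies
$$M_F(\theta)\le\min M_F+\frac{\varepsilon K^2}{1-\varepsilon}<K^2.$$
So it lies in a bounded set that does not depend on $z$. If the minimiser $\theta(z)$ were unique for every $z$, it would be continuous and bounded. Then $z=\theta(z)+K$ for some $z$, which places an atom where we have shown there can be none. $\square$

**Proof of Corollary 3.4.** Under $P_{\varepsilon,x}$, the law of $|Z_2-Z_1|$ is a mixture that gives weight $(1-\varepsilon)^2$ to the law of $\sqrt2|N|$. It therefore has a unique median $m(x)$. For small $h>0$, its distribution function is at least $1/2+ch$ at $m(x)+h$, and at most $1/2-ch$ at $m(x)-h$.

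Put $\sigma(x)=m(x)/\{\sqrt2\,\Phi^{-1}(3/4)\}$. The law is weakly continuous in $x$ and its median is unique, so $\sigma$ is continuous. Also $\sigma(x)\to1$ uniformly in $x$ as $\varepsilon\to0$. For small $\varepsilon$, the equation $x=3\sigma(x)$ thus has a solution $x_\varepsilon\in[2,4]$, and $x_\varepsilon\to3$.

Fix such an $\varepsilon$. All but $k_0$ of the differences $Y_{t+1}-Y_t$ equal $Z_{t+1}-Z_t$, and these form a 1-dependent sequence. Chebyshev's inequality, applied to the empirical distribution function, shows that the median of the absolute differences is $m(x_\varepsilon)+O_P(n^{-1/2})$. In the same way the median of the signed differences is $O_P(n^{-1/2})$, so centring by it does not affect this conclusion.

Hence $3\hat\sigma=x_\varepsilon+O_P(n^{-1/2})$. If $\rho$ is the biweight loss with threshold $x_\varepsilon$, then
$$\sup|\hat\rho-\rho|=|9\hat\sigma^2-x_\varepsilon^2|=O_P(n^{-1/2}).$$
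Apply Theorem 3.1 with $\beta_n=C\sigma(x_\varepsilon)^2\log n$, together with Theorem 3.3(b). This gives the result, with $c_\varepsilon=v/\{4C^2\sigma(x_\varepsilon)^4\}$. $\square$

## Appendix C: Proofs from Section 4

**Proof of Theorem 4.1.** The proof compares the optimal path with local modifications of it, as Wang et al. (2020) do for the square-error loss. By shifting the noise and the signal we may assume that $\theta_0=0$. We may also assume that $\kappa\le1$. Write $\bar M=M-M^*$ and
$$S_I(\theta)=\sum_{t\in I}\{\rho(Z_t-\theta)-\rho(Z_t)\}=|I|\bar M(\theta)+W_I(\theta)-W_I(0).$$

By (5), with probability at least $1-2n^{-2}$, we have $D(I)\le\sqrt{2|I|\log n}$ for all $I$. By Lemma A.1, there is an $x_\alpha$ such that $\max_ID(I)\le x_\alpha\sqrt n$ with probability at least $1-\alpha$. We work on the first event, and also on the second if $w>0$.

For $|\theta|\ge w$, (4) and (2) give
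$$|W_I(\theta)-W_I(0)|\le L\,d(\theta)\sqrt{2|I|\log n}\le\tfrac12|I|\bar M(\theta)+L^2\kappa^{-1}\log n.$$
For $|\theta|<w$, the left-hand side is at most $Lwx_\alpha\sqrt n$. So, with $A=L^2\kappa^{-1}\log n+Lwx_\alpha\sqrt n$,
$$\tfrac12|I|\bar M(\theta)-A\le S_I(\theta)\le\tfrac32|I|\bar M(\theta)+A\qquad\text{for all }I\text{ and }\theta.\tag{9}$$
Let $h_j=\lceil32\beta/(\kappa d_j^2)\rceil$. Choose $C$ so that $\beta\ge\max\{20A,1\}$, and so that both segments adjacent to $\tau_j$ have length at least $50h_j$.

Call an interval a *piece* if both the signal and the optimal path are constant on it. Its *offset* $e$ is the level of the path minus that of the signal. Its *excess loss*, relative to fitting the signal, is $S_I(e)\ge-A$. Resetting one piece to the signal adds at most two changes, so $S_I(e)\le2\beta$. By (9), every piece therefore satisfies
$$|I|\,\bar M(e)\le5\beta.\tag{10}$$

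**Part 1.** We show that each true changepoint $\tau_j$ has an estimated change at distance less than $h_j$. If not, the path is constant on $(\tau_j-h_j,\tau_j+h_j]$. On one half of this interval its offset has modulus at least $d_j/2\ge w$. By (9) and (2), the excess loss on the interval is at least
$$h_j\kappa d_j^2/8-2A\ge4\beta-2A>3\beta.$$
Resetting the path to the signal there adds at most three changes, which contradicts optimality.

Let $t_j$ be an estimated change nearest to $\tau_j$, and put $t_0=0$ and $t_{k_0+1}=n$. These points are strictly increasing.

**Part 2.** We show that there are no other estimated changes. Suppose that $q\ge1$ of them lie strictly between $t_j$ and $t_{j+1}$. Set the path to $\mu_j$ on $(\tau_j,\tau_{j+1}]$. If $t_j<\tau_j$, we must also fill the gap $(t_j,\tau_j]$, which is a single piece. Let $(s,t_j]$ be the estimated segment that ends at $t_j$.

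- If $s\ge\tau_{j-1}$, set the path to $\mu_{j-1}$ on $(s,\tau_j]$.
- If $s<\tau_{j-1}$, continue the level of $(s,t_j]$ across the gap. This level is already used on the piece $(\tau_{j-1},t_j]$, whose length is at least $49h_j$. By (10) and (9), the new excess loss on the gap is at most $\tfrac32\cdot5\beta/49+A\le\beta/6+A$.

Proceed symmetrically if $t_{j+1}>\tau_{j+1}$.

This moves $t_j$ and $t_{j+1}$ to $\tau_j$ and $\tau_{j+1}$, deletes the $q$ changes between them, and creates no others. It overwrites at most $q+3$ pieces in $(\tau_j,\tau_{j+1}]$, and at most two on each side. The new excess loss on these pieces is zero, except on at most two gaps. So the loss increases by at most
$$(q+7)A+2(\beta/6+A)\le q\beta/2+\beta/3<q\beta.$$
This contradicts optimality. Hence $\hat k=k_0$ and $\hat\tau_j=t_j$.

**Part 3.** Each of the two estimated segments adjacent to $t_j$ meets the corresponding true segment in a piece of length at least $48h_j$. Let $e$ and $e'$ be the offsets of the left and right pieces. By (10), $\bar M(e)$ and $\bar M(e')$ are at most $\kappa d_j^2/300$. Together with (2) and $w\le d_j/4$, this gives $|e|,|e'|\le d_j/4$.

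Suppose that $t_j<\tau_j$; the case $t_j>\tau_j$ is symmetric. On $I=(t_j,\tau_j]$ the offset is $\Delta_j+e'$, and $\bar M(\Delta_j+e')\ge9\kappa d_j^2/16$. Moving $t_j$ to $\tau_j$ would change this offset to $e$, so optimality gives $S_I(\Delta_j+e')\le S_I(e)$. By (4),
$$\tfrac12\kappa d_j^2|I|\le|I|\{\bar M(\Delta_j+e')-\bar M(e)\}\le2Ld_j\sqrt{2|I|\log n}.$$
Thus $|I|\le32L^2\log(n)/(\kappa^2d_j^2)$. $\square$

The next lemma gives the two extreme orders for the penalty.

**Lemma C.1.** *Let $\rho$ be capped and let $F$ have support $\mathbb R$. For large $n$, and all $\varepsilon$, we have $c\log n\le b_n(\varepsilon)\le C\sqrt n$.*

**Proof.** For any $P$, with probability at least $1-\alpha$, we have $\max_ID(I)\le x_\alpha\sqrt n$. Compare a path with $k\ge1$ changes to the constant path at a minimiser of $M$. By (4), its cost is larger by at least $k\beta-(k+1)Lx_\alpha\sqrt n$. This is positive if $\beta>2Lx_\alpha\sqrt n$, which gives the upper bound.

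For the lower bound, take $P=F$ and a zero signal. Choose $0<\delta\le r$ with $\rho(\delta)\le B/2$. Let $p>0$ be the smaller of the probabilities of the intervals of radius $\delta$ about $2r$ and $-2r$. Put $\ell=\lfloor\log(n)/\{2\log(1/p)\}\rfloor$, so that $p^\ell\ge n^{-1/2}$. There are $\lfloor n/\ell\rfloor$ disjoint windows of length $\ell$. So, with probability tending to one, each of the two intervals contains a run of $\ell$ consecutive observations.

Any constant level has loss $B$ throughout at least one of these runs. Refitting that run saves at least $B\ell/2$ and adds at most two changes. Hence $\hat k>0$ for all $\beta<B\ell/4$. $\square$

**Proof of Theorem 4.2.** We first verify (2). Let $P\in\mathcal P_\varepsilon(\Phi)$ and $u=2L\varepsilon/\kappa_0$. Take $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is small enough that $3u\le1$. By (8),
$$M(\theta)-M(0)\ge\tfrac12\kappa_0d(\theta)^2-\varepsilon L\,d(\theta)=\tfrac12\kappa_0\,d(\theta)\{d(\theta)-u\}.\tag{11}$$
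So any minimiser $\theta_0$ has $|\theta_0|\le u$. If $|\theta-\theta_0|\ge3u$, then $d(\theta)\ge\tfrac23d(\theta-\theta_0)\ge2u$, and (11) gives $M(\theta)-M^*\ge\kappa_0d(\theta-\theta_0)^2/9$. This is (2) with $w=3u$.

For $\varepsilon\le\varepsilon_0$, the upper bound now follows from Theorem 4.1, applied with $\alpha/2$. For $\varepsilon>\varepsilon_0$ it follows from Lemma C.1.

For the lower bound, Lemma C.1 and monotonicity in $\varepsilon$ let us assume that $\varepsilon\le\varepsilon_0$ and $\varepsilon\sqrt n\ge\log n$. Take the noise $P_{\varepsilon,K}$. After reducing $\varepsilon_0$, Theorem 3.3(b) gives minimisers $\pm a$ with $v\ge c\varepsilon^2$ and $\xi_*\le4Ka\le C\varepsilon$. Measure all costs relative to the constant path at $a$, and put $\alpha'=(1-\alpha)/3$.

By (9), with probability at least $1-\alpha'-2n^{-2}$, every constant path has relative cost at least $-C'\varepsilon\sqrt n$.

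Now take $\beta=\delta\varepsilon\sqrt n$, and let $T$ be the least relative cost of a path with levels $\pm a$. Then $\mathrm E\,T=\mathrm E\,U_2(\beta)$, and altering one observation changes $T$ by at most $2\xi_*$. By Lemma A.2 and the Efron–Stein inequality,
$$\mathrm E\,T\le-\frac{c\,\varepsilon\sqrt n}{4\delta+C/\sqrt n},\qquad\mathrm{Var}\,T\le C\varepsilon^2n.$$
Choose $\delta$ small and $n_0$ large, neither depending on $\varepsilon$. Chebyshev's inequality then gives $T<-C'\varepsilon\sqrt n$ with probability at least $1-\alpha'$.

So, with probability greater than $\alpha$, no constant path is optimal at this penalty or at any smaller one. Hence $b_n(\varepsilon)\ge\delta\varepsilon\sqrt n$. $\square$

## Appendix D: Proofs from Section 5

The main step is to show that uniqueness under all small contaminations forces quadratic growth. This is similar in spirit to the link between tilt stability and quadratic growth in optimisation (Drusvyatskiy and Lewis, 2013). Here the perturbations must be produced by adding mass to the noise distribution.

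**Lemma D.1.** *Let $\rho$ be capped and $u>0$. Suppose that $M_{P+\nu}$ has a unique minimiser for every non-negative measure $\nu$ of mass at most $u$. Then $P$ satisfies (2) with $w=0$ and $\kappa=c_\rho u$.*

**Proof.** Translate so that $M=M_P$ is minimised at zero. The function $B-\rho$ is even and vanishes outside $(-r,r)$. Let $\gamma>0$ be its integral.

For $|s|\le r/2$, let $\nu_s$ have density $u(z-s)^2/(25r^3)$ on $[-2r,2r]$. Its mass is at most $u$. Put $\kappa_1=u\gamma/(25r^3)$. For $|\theta|\le r$, the integral of $B-\rho(z-\theta)$ against $\nu_s$ is $\kappa_1(\theta-s)^2$ plus a constant. Hence, for $|\theta|\le r$ and $\lambda\in[0,1]$,
$$M_{P+\lambda\nu_s}(\theta)-M_{P+\lambda\nu_s}(0)=M(\theta)-M(0)-\lambda\kappa_1\theta(\theta-2s).\tag{12}$$

If $s>0$, the right-hand side is positive on $(0,2s)$. As $\lambda$ increases from zero, the minimiser starts at zero, moves continuously and never enters $(0,2s)$. So the minimiser of $M_{P+\nu_s}$ is at most zero. In the same way it is at least zero when $s<0$. By continuity in $s$, it equals zero when $s=0$. Now (12) gives $M(\theta)-M(0)\ge\kappa_1\theta^2$ for $|\theta|\le r$.

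For $|\theta|>r$, consider $P+\lambda u\delta_\theta$. The added expected loss is constant on a neighbourhood of zero, so no other point of that neighbourhood can be a minimiser. By continuity in $\lambda$, the minimiser stays at zero. At $\lambda=1$ this gives $M(\theta)\ge M(0)+uB$.

The lemma follows with $c_\rho=\min\{\gamma/(25r^3),B\}$. $\square$

**Proof of Theorem 5.1.** The bound on $\varepsilon^*$ is a breakdown argument of the kind in Huber (1984). Let $G=B-\min M_F$. As $F$ has support $\mathbb R$, we have $0<G<B$. Choose $\varepsilon<1/2$ with $\varepsilon B>(1-\varepsilon)G$. Choose $z>2r$ so large that $z/2$ does not minimise $M_F$, and contaminate $F$ with $H=\lambda\delta_z+(1-\lambda)\delta_{-z}$.

At $\lambda=0$ every minimiser is within $r$ of $-z$, and at $\lambda=1$ every minimiser is within $r$ of $z$. The point $z/2$ is never a minimiser, since it maximises $M_H$ and does not minimise $M_F$. By continuity, uniqueness must fail for some $\lambda$. Thus $\varepsilon^*<1/2$.

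(a) Let $P\in\mathcal P_\varepsilon(F)$ and $0<u<\varepsilon^*-\varepsilon$. If $\nu$ has mass at most $u$, then $P+\nu$, normalised to mass one, dominates $(1-\varepsilon-u)F$. So it lies in $\mathcal P_{\varepsilon+u}(F)$, and its expected loss has a unique minimiser. Apply Lemma D.1 and let $u$ increase to $\varepsilon^*-\varepsilon$. This gives (2), and the order of $b_n(\varepsilon)$ follows from Theorem 4.1 and Lemma C.1.

(b) For some $\varepsilon'<\varepsilon$, there is a $P\in\mathcal P_{\varepsilon'}(F)$ with two minimisers $a\ne b$. This law has support $\mathbb R$. If $v=0$, then $\rho(z-a)=\rho(z-b)$ for all $z$, so $\rho$ is periodic, which is impossible. Hence $P$ is tied.

Suppose that $b_n(\varepsilon)/\sqrt n\to0$ along a subsequence. Along it we could choose $\beta_n>b_n(\varepsilon)$ with $\beta_n\to\infty$ and $\beta_n=o(\sqrt n)$. Then $\Pr(\hat k>0)\le\alpha$ under $P$, contrary to Theorem 3.1. The upper bound is given by Lemma C.1. $\square$

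**Proof of Theorem 5.2.** Write $M=(1-\varepsilon)M_\Phi+\varepsilon M_H$.

(a) Suppose that $\rho(x)+\Lambda x^2$ is convex. Then $M_H(\theta)+\Lambda\theta^2$ is convex for every $H$. Choose $\delta>0$ so that $M_\Phi''$ is bounded away from zero on $[-\delta,\delta]$. For small $\varepsilon$, uniformly in $H$, the function $M$ is strictly convex on this interval. All its minimisers lie in the interval by (11), which holds for any capped loss. So $\varepsilon^*>0$.

Conversely, suppose that $\rho$ is not semiconvex, and fix $\varepsilon>0$. Take $\Lambda=C_1/\varepsilon$, with $C_1$ as in (8). A continuous midpoint-convex function is convex, so there are $x$ and $h$ with
$$\tfrac12\{\rho(x+h)+\rho(x-h)\}-\rho(x)<-\Lambda h^2.$$
For $H=(\delta_x+\delta_{-x})/2$, this gives $M(h)-M(0)<C_1h^2-\varepsilon\Lambda h^2=0$. As $M$ is even, it has at least two minimisers. So $\varepsilon^*=0$.

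(b) Let $\varepsilon=1/5$. The derivative of (3) is Lipschitz, with $\rho''=2$ on $(-3,3)$ and $\rho''\ge-2$ almost everywhere. So $M'$ is Lipschitz, and for almost every $\theta$,
$$M''(\theta)\ge2\{2\Pr(|Z_1-\theta|<3)-1\}.$$
For $|\theta|\le5/2$, the probability here is at least $0.8\times0.69>1/2$. Thus $M$ is strictly convex on $[-5/2,5/2]$.

Next, $x^2-2(|x|-3)_+^2\le\rho(x)\le x^2$. Hence $M_\Phi(0)\le1$ and, for $|\theta|\ge5/2$,
$$M_\Phi(\theta)\ge M_\Phi(5/2)\ge7.25-2\,\mathrm E(|N|-\tfrac12)^2\ge6.25.$$
For these $\theta$ we get $M(\theta)-M(0)\ge0.8\times5.25-0.2\times18>0$. So the minimiser is unique.

(c) Put $\lambda=(1-2\varepsilon)/8$. Let $\psi$ be odd, continuous and piecewise linear. On $[0,\infty)$, give it slope $1/\lambda$ on $[0,\lambda]$, slope $\lambda$ on $[\lambda,1]$, and then slope $-\lambda$ until it reaches zero, where it stays. Its integral $\rho$ is capped and piecewise quadratic.

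On $[0,\infty)$, the function $\psi(\max\{x,1\})$ is a non-increasing majorant of $\psi$. So, for every $z$,
$$\rho(z)-\rho(z-\theta)\le\int_0^{|\theta|}\psi(\max\{x,1\})\,dx\le\rho(\theta)+2\lambda.$$

First take the uncontaminated law to be that of $sN$, with $s>0$ small. Its expected loss is uniformly within $O(s)$ of $\rho$. For $|\theta|\ge1/2$ we have $\rho(\theta)\ge1/4$, and so, uniformly in $H$,
$$M(\theta)-M(0)\ge(1-2\varepsilon)\rho(\theta)-2\varepsilon\lambda-O(s)\ge\lambda-O(s)>0.$$
For almost every $|\theta|\le1/2$, as in (b),
$$M''(\theta)\ge\lambda\{2(1-\varepsilon)\Pr(|sN|<\tfrac12)-1\}>0.$$
Thus the minimiser is unique for every $H$. After rescaling, the loss $x\mapsto\rho(sx)$ has $\varepsilon^*\ge\varepsilon$ for $F=\Phi$. $\square$
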